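# Expectation-propagation for Bayesian empirical likelihood with many weak instruments: thresholds for the best fixed point

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng, Yu and Bondell (2025) showed that expectation-propagation (EP), started near the posterior mode, recovers the Bayesian empirical likelihood posterior. We ask whether this local start can be replaced by the usual rule of choosing the fixed point with the largest EP evidence. We study homoskedastic instrumental variables regression with one regressor, a Gaussian prior, and a growing number $K=O(n^{1/6})$ of instruments with concentration parameter $\mu^2=O(K)$. If $\mu^2\gg\sqrt K$, the posterior is consistent and asymptotically Gaussian, and locally started EP with exact moments remains accurate. The best fixed point needs much stronger instruments. With one site per observation, it is accurate when $\lim\mu^2/K$ exceeds an explicit positive constant, and asymptotically singular to the posterior when the limit is smaller. For $\sqrt K\ll\mu^2\ll K$ it converges to a non-degenerate Gaussian centred at the least squares limit. Pooling the weights into a fixed number $D\ge2$ of sites lowers the threshold only to order $K/\log K$.

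## 1 Introduction

Bayesian empirical likelihood (Lazar, 2003) updates a prior with a product of weights $w_1(\theta),\dots,w_n(\theta)$ fitted to a set of moment conditions. Ng, Yu and Bondell (2025) treat these weights as the sites of expectation-propagation and call the method EPEL. Their Theorem 4 states that, for a fixed and strongly identified model, EPEL approaches the posterior $p_{\rm EL}$ in total variation. It requires the site approximations to start close to their Taylor expansions at the mode.

A stronger theorem would not refer to the starting point. The fixed points of EP are the stationary points of an approximate log-evidence, and Minka (2001) calls the one with the largest value the *best* fixed point. Convergent double-loop versions of EP work by increasing this objective (Heskes and Zoeter, 2002; Hasenclever et al., 2017). For smooth, strongly log-concave sites, every fixed point is accurate (Dehaene and Barthelmé, 2015). For a bimodal posterior, narrow and wide fixed points can coexist (Dehaene and Barthelmé, 2018). Neither result covers a nearly Gaussian posterior whose sites are not log-concave.

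We settle the question for instrumental variables regression, the first application in Ng et al., in the regime of many weak instruments. With $K$ instruments and concentration parameter $\mu^2$, limited information maximum likelihood is consistent when $\mu^2\gg\sqrt K$, whereas two-stage least squares needs $\mu^2\gg K$ (Chao and Swanson, 2005). Empirical likelihood is attractive here because it also avoids the many-instrument bias (Newey and Windmeijer, 2009). We show that optimising the EPEL objective gives up this advantage.

### 1.1 Contribution

We assume one regressor, errors independent of the instruments, a Gaussian prior, $K=O(n^{1/6})$ and $\sqrt K\ll\mu^2=O(K)$. Tilted moments are computed exactly. The total variation distance to $p_{\rm EL}$ then behaves as follows.

| Approximation | Tends to 0 | Tends to 1 |
|---|---|---|
| Optimal Gaussian variational Bayes | always | |
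| EPEL with $n$ sites, started locally | always | |
| Best fixed point, fixed number $D\ge2$ of sites | $\mu^2\gg K/\log K$ | $\mu^2\ll K/\log K$ |
| Best fixed point, $n$ sites | $\lim\mu^2/K>r_c$ | $\lim\mu^2/K<r_c$ |

The constant $r_c\in(0,\infty)$ depends only on the correlation of the errors. Thus the local theory extends well beyond strong identification, while its global version is false. The failure occurs although the moment function is linear and the posterior has full support. It is caused by the use of the weights as sites, and it disappears if the sites are equal powers of the likelihood.

Section 2 reviews EPEL and its objective, Section 3 states the results, and Section 4 discusses their scope. Full proofs are in the Supplementary Material.

## 2 Background

### 2.1 Bayesian empirical likelihood

Let $h_i(\theta)\in\mathbb R^K$ be the moment function at observation $i$. The empirical likelihood weights are $w_i=n^{-1}(1+\lambda^\top h_i)^{-1}$, where $\lambda=\lambda(\theta)$ makes all weights positive and solves
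$$\sum_{i=1}^n\frac{h_i}{1+\lambda^\top h_i}=0\tag{1}$$
(Owen, 1990). Put $f_i=\log(nw_i)$ and $F=-\sum_if_i$. For a prior $p_0$, the posterior is $p_{\rm EL}=p_0e^{-F}/Z$, where $Z=\mathbb E_{p_0}e^{-F}$.

### 2.2 Expectation-Propagation

Let $\theta$ be scalar and $p_0$ Gaussian. Split the indices into $D$ non-random blocks $I_1,\dots,I_D$ of equal size, with log-sites $\bar f_b=\sum_{i\in I_b}f_i$. Ng et al. take $D=n$ in their theory and a small fixed $D$ in their experiments.

EP maintains quadratics $g_b$, defined up to constants, and the Gaussian $q\propto p_0\exp(\sum_bg_b)$. A cycle computes, for each $b$, the quadratic $g_b^+$ for which $qe^{g_b^+-g_b}$ and $qe^{\bar f_b-g_b}$ have the same mean and variance after normalisation. It then replaces $g_b$ by $(1-\alpha)g_b+\alpha g_b^+$, with damping factor $\alpha\in(0,1]$.

Let $\mathcal P_q$ be the polynomials of degree at most two with mean zero under $q$. The EP objective is
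$$\mathcal B_D(q)=-\mathrm{KL}(q\|p_0)+\sum_{b=1}^DS_q(\bar f_b),\qquad S_q(f)=\inf_{g\in\mathcal P_q}\log\mathbb E_qe^{f-g}.$$
For bounded log-sites, its stationary points are exactly the EP fixed points, and its value at such a point is the EP estimate of $\log Z$ (Lemma 1). A maximiser exists. We write $\hat q_D$ for any maximiser and call it a best fixed point.

## 3 Asymptotic behaviour of EPEL with many weak instruments

### 3.1 Notations and assumptions

The model and moment function are
$$y_i=\theta^\star x_i+u_i,\qquad x_i=z_i^\top\gamma+v_i,\qquad h_i(\theta)=z_i(y_i-\theta x_i).$$
The errors have standard deviations $\sigma_u,\sigma_v$ and correlation $\rho$. The concentration parameter is $\mu^2=n\|\gamma\|^2/\sigma_v^2$. Limits are taken as $n\to\infty$, in probability where appropriate. We assume:

(I) For each $n$ the observations are i.i.d., with $\mathbb E z_iz_i^\top=I_K$ and $\|z_i\|^2\le C_0K$ for a constant $C_0$.

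(II) The pair $(u_i,v_i)$ is independent of $z_i$. Its law is fixed, with mean zero, non-singular covariance and finite moments of all orders.

(III) $K\to\infty$ and $K=O(n^{1/6})$.

(IV) $\mu^2/\sqrt K\to\infty$ and $\mu^2/K\to r\in[0,\infty)$.

(V) The prior is a fixed non-degenerate Gaussian on $\mathbb R$, and $\theta^\star$ is fixed.

Gaussian errors with independent random signs as instruments satisfy (I) and (II). Define
$$\theta_{\rm LS}=\theta^\star+\rho\frac{\sigma_u}{\sigma_v},\qquad s=\frac{\sigma_u}{\sigma_v}\sqrt{1-\rho^2},\qquad t=\frac{\theta-\theta_{\rm LS}}s.$$
Here $\theta_{\rm LS}$ is the probability limit of ordinary least squares. In the coordinate $t$, the true value is $t^\star=-\rho/\sqrt{1-\rho^2}$.

For a Gaussian $q$, let $\Pi_q$ be the projection of $L^2(q)$ onto $\mathcal P_q$, and put $R_qf=f-\mathbb E_qf-\Pi_qf$. With $\omega(t)=(1+\mathrm it)/(1-\mathrm it)$, define
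$$V(q)=\mathbb E_q|R_q\omega|^2,\qquad d(q,t')=\mathbb E_q|\omega-\omega(t')|^2,\qquad \kappa(t')=\sup_{q\text{ Gaussian}}\frac{V(q)}{d(q,t')}.$$
Lemma 3 shows that $0<\kappa<1$. The critical ratio is
$$r_c=2(1-\rho^2)\,\frac{\kappa(t^\star)}{1-\kappa(t^\star)}.$$
The same lemma shows that the function
$$\sigma\mapsto\frac{\sqrt{8\pi}}\sigma\,\mathbb E\exp\Big(-\sigma^{-1}\sqrt{\chi_1^2+2\chi_6^2}\Big),$$
with independent chi-squared variables, has a unique maximiser $\sigma_*$. We denote its maximum by $V_*$.

### 3.2 Accuracy of locally started EPEL

**Theorem 1.** *Assume (I) to (V). With probability tending to one, all $f_i$ are bounded on $\mathbb R$. Moreover:*

*(a) There are Gaussians $q_n$, with mean tending to $\theta^\star$ and standard deviation of order $1/\mu$, such that $\mathrm{KL}(q_n\|p_{\rm EL})\to0$.*

*(b) Let $D=n$, and let $q^0$ be Gaussian with $d_{\rm TV}(q^0,p_{\rm EL})\to0$. Start from $g_i=n^{-1}\log(q^0/p_0)$. For any damping, the iterates $q^k$ are well defined with probability tending to one, and $\sup_kd_{\rm TV}(q^k,p_{\rm EL})\to0$. There is also a fixed point whose distance to $p_{\rm EL}$ tends to zero.*

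**Sketch of the Proof.** Uniformly in $t$, $F$ is within $o_p(1)$ of a constant plus a multiple of $|\omega(t)-\omega(\hat t)|^2$, where $\hat t\to t^\star$. Laplace's method gives (a). Near $q_n$, the quadratic terms in the site updates sum to $O_p(K/\mu^4)+o_p(1)$, which gives an invariant region. See Section D.1.

*Remarks.* Part (a) implies that the optimal Gaussian variational approximation is accurate. Part (b) uses an equal split of the initial approximation, as in the experiments of Ng et al.

### 3.3 The best fixed point with one site per observation

**Theorem 2.** *Assume (I) to (V), and let $D=n$.*

*(a) If $r>r_c$, then $d_{\rm TV}(\hat q_n,p_{\rm EL})\to0$.*

*(b) If $r<r_c$, then the variance of $\hat q_n$ stays bounded away from zero and $d_{\rm TV}(\hat q_n,p_{\rm EL})\to1$. In addition, $\{\mathcal B_n(\hat q_n)-\log Z\}/K$ tends to a positive constant.*

*(c) If $r=0$, this constant is $V_*/4$, and*
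$$d_{\rm TV}\big(\hat q_n,\ \mathcal N(\theta_{\rm LS},\,s^2\sigma_*^2)\big)\to0.$$
*In this case, for every fixed Gaussian $q^\circ$,*
$$\inf\{d_{\rm TV}(q,p_{\rm EL}):\ \mathcal B_n(q)\ge\mathcal B_n(q^\circ)\}\to1.$$

**Sketch of the Proof.** Uniformly over all Gaussians,
$$\mathcal B_n(q)=\log Z-\mathrm{KL}(q\|p_{\rm EL})+\tfrac18\operatorname{tr}(W)\,V(q)+o_p(1),$$
where $W$ is a $2\times2$ matrix with trace of order $K$. The term in $V$ rewards wide Gaussians. The penalty for width is governed by the gap between the eigenvalues of $W$, which is only of order $\mu^2$. Comparing the two gives $r_c$, and a closed form for $V$ gives (c). See Section D.2.

*Remarks.* The limit in (c) depends on neither the prior nor $\gamma$. The last assertion applies to every algorithm that never decreases $\mathcal B_n$. When $r=0$, such an algorithm started from the prior never comes near the posterior, however long it runs.

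Numerical evaluation gives $\sigma_*\approx3.2$ and $V_*\approx0.55$. For $\rho=0$ it gives $r_c\approx0.56$, which corresponds to a first-stage $F$-statistic near $1.56$. These values are not used in the proofs.

### 3.4 The best fixed point with pooled sites

**Theorem 3.** *Assume (I) to (V), fix $D\ge2$, and let $n$ run through multiples of $D$.*

*(a) If $\mu^2\log K/K\to\infty$, then $d_{\rm TV}(\hat q_D,p_{\rm EL})\to0$.*

*(b) If $\mu^2\log K/K\to0$, then $d_{\rm TV}(\hat q_D,p_{\rm EL})\to1$.*

**Sketch of the Proof.** When $q$ is wide, each tilted distribution can concentrate near the mode of its own site and match the moments of $q$ through a small, distant component. This gains order $K/\mu^2$ in likelihood and costs order $\log K$ in entropy. See Section D.3.

A different factorisation removes both thresholds.

**Proposition 4.** *Assume (I) to (V). Replace the sites by $D\ge2$ copies of $e^{-F/D}$, where $D$ may depend on $n$. Then the distance from any best fixed point to $p_{\rm EL}$ tends to zero in total variation.*

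## 4 Discussion

The guarantee of Ng et al. cannot be extended to the best fixed point throughout the regime where the posterior is consistent and Gaussian. In particular, choosing among fixed points by their evidence can reject an accurate one in favour of one centred at least squares. Proposition 4 offers a repair. Evaluating an equal-power site requires the same solution of (1) as evaluating a single weight.

Our results have limitations. First, the negative statements concern the EP objective and algorithms that increase it. We do not claim that the plain damped iteration is attracted to the inaccurate fixed point, and an informal linearisation suggests that it is repelled. Second, accuracy here means closeness to $p_{\rm EL}$, and we make no claim about frequentist coverage. Third, we have not optimised the growth rate in (III), and we do not treat Monte Carlo error or the critical cases of Theorems 2 and 3.

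---

# Supplementary Material

EP, its objective and total variation are unchanged by affine reparametrisation. We therefore work in the coordinate $t$ and write $q=\mathcal N(m,\sigma^2)$. The norm $\|\cdot\|_k$ is that of $L^k(q)$. Positive constants $c,C$ may change from line to line.

## A The EP objective

The first lemma is standard (Minka, 2001; Hasenclever et al., 2017). We include a proof to check that the extrema are attained.

**Lemma 1.** *For bounded $f$,*
$$S_q(f)=\max\{\mathbb E_{\tilde q}f-\mathrm{KL}(\tilde q\|q):\ \tilde q\text{ has the mean and variance of }q\}.\tag{2}$$
*If the log-sites are bounded, then $\mathcal B_D$ attains its maximum, its stationary points are the EP fixed points, and at each of them it equals the log EP evidence.*

*Proof.* Take $q$ standard and $g=at+b(t^2-1)$. For $b>-1/2$,
$$\log\mathbb E_qe^{-g}=b-\tfrac12\log(1+2b)+\frac{a^2}{2(1+2b)},$$
and the expectation is infinite otherwise. This function diverges at the boundary of its domain and at infinity. The strictly convex function $\log\mathbb E_qe^{f-g}$ differs from it by at most $\|f\|_\infty$, so it has a unique minimiser $g_f$. The first-order condition says that $\tilde q_f\propto qe^{f-g_f}$ has the mean and variance of $q$. Any $\tilde q$ with these moments satisfies $\mathbb E_{\tilde q}f-\mathrm{KL}(\tilde q\|q)=S_q(f)-\mathrm{KL}(\tilde q\|\tilde q_f)$. This proves (2).

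Now let $q$ vary, with mean parameter $\tau=\mathbb E_q(t,t^2)$. Put $\Lambda_f(\eta)=\log\int e^{f+\eta_1t+\eta_2t^2}dt$. Then $S_q(f)=\Lambda_0^*(\tau)-\Lambda_f^*(\tau)$, where $*$ denotes convex conjugation. Its gradient in $\tau$ is the coefficient vector of $g_f$. The gradient of $-\mathrm{KL}(q\|p_0)$ is the coefficient vector of $\log(p_0/q)$.

Stationarity therefore means $q\propto p_0\exp(\sum_bg_b)$ with $g_b=g_{\bar f_b}$, which is the fixed-point condition. In that case $-\mathrm{KL}(q\|p_0)=\log\mathbb E_{p_0}e^{\sum g_b}$, so $\mathcal B_D$ is the logarithm of the EP evidence $\mathbb E_{p_0}e^{\sum g_b}\prod_b\mathbb E_qe^{\bar f_b-g_b}$. Finally, the terms $S_q$ are bounded and continuous in $q$, and $\mathrm{KL}(q\|p_0)$ has compact sublevel sets. ∎

The next lemma is a Taylor expansion for small sites. Related expansions were used by Opper, Paquet and Winther (2013) for EP and by Katsevich and Rigollet (2024) for variational Bayes.

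**Lemma 2.** *There are absolute constants $c,C$ such that, for every Gaussian $q$:*

*(a) If $\|f\|_\infty\le c$, then $\big|S_q(f)-\mathbb E_qf-\frac12\|R_qf\|_2^2\big|\le C\|f\|_\infty^3$.*

*(b) If $g\in\mathcal P_q$ and $\delta=\|f\|_\infty+\|g\|_2\le c$, then the update $g^+\in\mathcal P_q$ for the log-site $f$ exists, and*
$$\|g^+-\Pi_qf\|_2\le C\|R_qf\|_4\big(\|f-\mathbb E_qf\|_4+\|g\|_2\big)+C\delta^3.$$

*Proof.* We may take $q$ standard and $\mathbb E_qf=0$, and we drop the subscript $q$. If $\mathbb Ea=0$ and $|a(t)|\le C\delta(1+t^2)$ with $\delta$ small, Taylor's theorem gives
$$\log\mathbb Ee^a=\tfrac12\|a\|_2^2+O(\delta^3),\qquad M(a):=\frac{\Pi(e^a)}{\mathbb Ee^a}=\Pi a+\tfrac12\Pi(a^2)+O(\delta^3).$$

For (a), put $\delta=\|f\|_\infty$. On the ball $\|g-\Pi f\|_2\le\delta$,
$$\log\mathbb Ee^{f-g}=\tfrac12\|Rf\|_2^2+\tfrac12\|g-\Pi f\|_2^2+O(\delta^3).$$
The boundary values exceed the value at the centre. By convexity the infimum is attained in the ball, which proves (a).

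For (b), put $a=f-g$ and $j=g^+-g$. Moment matching is the equation $M(j)=M(a)$. On $\mathcal P_q$ the map $M$ is injective where defined, and its derivative at zero is the identity. The inverse function theorem gives $j=O(\delta)$. The expansion then gives $j=\Pi a+O(\delta^2)$, and hence
$$j=\Pi a+\tfrac12\Pi\{a^2-(\Pi a)^2\}+O(\delta^3).$$
Here $a^2-(\Pi a)^2=Rf\,(Rf+2\Pi f-2g)$. The claim follows from Hölder's inequality, since $\Pi$ is bounded from $L^2$ to $L^4$. ∎

## B The function $V$

For $t'$ in a bounded set and all $t$,
$$|\omega(t)-\omega(t')|^2=\frac{4(t-t')^2}{(1+t^2)(1+t'^2)}\ge c\min\{1,(t-t')^2\}.\tag{3}$$

**Lemma 3.**

*(a) $0<V(q)\le C\sigma^6$, and $V(q)\to0$ as $|m|+\sigma\to\infty$. For bounded $t'$, $d(q,t')\ge c\min\{1,(m-t')^2+\sigma^2\}$.*

*(b) The function $\kappa$ is continuous, with values in $(0,1)$.*

*(c) Let $G$ be standard normal and independent of $\chi_6^2$, and put $X=(G^2+2\chi_6^2)^{1/2}$. Then*
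$$V(q)=\frac{\sqrt{8\pi}}\sigma\,\mathbb E\big[\cos(mG/\sigma)\,e^{-X/\sigma}\big].$$
*It has a unique maximiser, of the form $\mathcal N(0,\sigma_*^2)$.*

*Proof.* (a) The function $\omega$ is not a polynomial and has a bounded third derivative, which gives the first claim. Next, $V(q)\le\mathbb E_q|\omega+1|^2=4\mathbb E_q(1+t^2)^{-1}$, which tends to zero. The bound on $d$ follows from (3), because $|t-t'|\ge|m-t'|+\sigma$ has $q$-probability at least $\mathbb P(G\ge1)$.

(b) By (a), $V/d\to0$ as $\sigma\to0$ or $|m|+\sigma\to\infty$, uniformly for bounded $t'$. Locally in $t'$, the supremum is thus a maximum over a fixed compact set, so it is continuous and positive. We have $V\le d$, with equality only if the best quadratic approximation to $\omega$ is the constant $\omega(t')$. That would force $|\mathbb E_q\omega|=1$, which is impossible because $\omega$ is non-constant with modulus one.

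(c) At $t=m+\sigma G$,
$$\omega(t)+1=\frac2\sigma\int_0^\infty e^{-x/\sigma}e^{\mathrm ixm/\sigma}e^{\mathrm ixG}\,dx.$$
The Hermite expansion $e^{\mathrm ixG}=e^{-x^2/2}\sum_k(\mathrm ix)^kH_k(G)/k!$ gives, for $x,y>0$,
$$\mathbb E\big[Re^{\mathrm ixG}\,\overline{Re^{\mathrm iyG}}\big]=e^{-(x^2+y^2)/2}\sum_{k\ge3}\frac{(xy)^k}{k!}=e^{-(x-y)^2/2}\,\mathbb P(\chi_6^2\le2xy).$$
Substitute $a=x-y$ and $b=x+y$. The last event becomes $b\ge(a^2+2\chi_6^2)^{1/2}$, so
$$V(q)=\frac2{\sigma^2}\int_{\mathbb R}e^{\mathrm iam/\sigma-a^2/2}\;\mathbb E\int_{(a^2+2\chi_6^2)^{1/2}}^\infty e^{-b/\sigma}\,db\,da.$$
This is the stated formula. For each $\sigma$ it is uniquely maximised at $m=0$.

Let $\varphi$ be the density of $X$. By convolution,
$$\varphi(\sqrt y)\propto y^3e^{-y/4}\int_0^1a^{-1/2}(1-a)^2e^{-ya/4}\,da.$$
Regard the normalised integrand as a density for $a\in(0,1)$. The derivative of $\log\varphi(\sqrt y)$ is $3/y-(1+\mathbb Ea)/4$, which is positive for $y\le6$ and negative for $y\ge12$. Between these values the second derivative is $-3/y^2+\operatorname{Var}(a)/16\le-1/48+1/64<0$. Hence $\varphi'$ changes sign exactly once, from positive to negative, at some $x_0$.

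For $m=0$ and $\beta=1/\sigma$, integration by parts gives $V=\sqrt{8\pi}\int_0^\infty e^{-\beta x}\varphi'(x)\,dx$. Therefore
$$\frac d{d\beta}\Big(e^{\beta x_0}\frac{dV}{d\beta}\Big)=\sqrt{8\pi}\int_0^\infty x(x-x_0)e^{-\beta(x-x_0)}\varphi'(x)\,dx<0.$$
So there is at most one critical point in $\beta$. A maximiser exists by (a). ∎

## C Expansion of the weights

From now on, $O(\cdot)$, $o(\cdot)$ and constants are understood in probability, uniformly in $t$, $i$ and $q$. Put $\varepsilon_n=n^{-3/10}$. By (III),
$$K\varepsilon_n\to0,\qquad Kn\varepsilon_n^4\to0.\tag{4}$$
Define
$$Y_i=\Big(\frac{y_i-\theta_{\rm LS}x_i}{s\sigma_v},\ \frac{x_i}{\sigma_v}\Big)^\top=U_i+\frac{z_i^\top\gamma}{\sigma_v}(t^\star,1)^\top.$$
Here $U_i$ is independent of $z_i$, with mean zero and covariance $I_2$. Let $e(t)=(1,-t)^\top/\sqrt{1+t^2}$ and $P=ee^\top$. Multiplying all $h_i$ by a common non-zero scalar leaves the weights unchanged, so we take $h_i=z_i\,e^\top Y_i$. Set
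$$\Xi=n^{-1/2}\sum_iz_iY_i^\top,\qquad W=\Xi^\top\Xi,\qquad A_i=n^{-1/2}Y_iz_i^\top\Xi,\qquad a_i=\|A_i\|_F,$$
$$\ell_i(t)=-\operatorname{tr}\{P(t)A_i\},\qquad F_0(t)=\tfrac12e^\top We=-\tfrac12\sum_i\ell_i(t).$$
Let $J$ and $J+\Delta$ be the eigenvalues of $W$, with $\Delta\ge0$, and put $\nu=\mu^2/(1-\rho^2)$.

The quadratic approximation of $F$ below is of a classical type (Owen, 1990; Newey and Windmeijer, 2009). We need it uniformly on $\mathbb R$ and for each site.

**Lemma 4.** *Assume (I) to (IV).*

*(a) $\Delta/\nu\to1$ and $\operatorname{tr}W/(2K+\nu)\to1$. For some $\hat t\to t^\star$,*
$$F_0(t)=\tfrac12J+\tfrac18\Delta\,|\omega(t)-\omega(\hat t)|^2.\tag{5}$$

*(b) $\max_ia_i=O(\varepsilon_n)$ and $\sum_ia_i^2=O(K)$. If $L$ is $R_q$ or $d/dt$, then*
$$\sum_i(L\ell_i)^2=\tfrac14\operatorname{tr}(W)\,|L\omega|^2\,\{1+O(\varepsilon_n)\}.\tag{6}$$

*(c) With probability tending to one, the weights are positive for all $t$. Moreover, $f_i=\ell_i+O(\varepsilon_n^2)$ and $F=F_0+o(1)$. For fixed $D$, $\bar f_b=\sum_{i\in I_b}\ell_i+F_0/D+o(1)$.*

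*Proof.* We have $\|\gamma\|^2=O(K/n)$ and $|z_i^\top\gamma|=O(K/\sqrt n)$. Thus $X_i=\operatorname{vec}(z_iY_i^\top)$ satisfies $\mathbb EX_iX_i^\top=I+O(K^2/n)$ in operator norm, and $\mathbb E\|X_i\|^4=O(K^2)$. Chebyshev's inequality in Frobenius norm gives
$$\Big\|n^{-1}\sum_iX_iX_i^\top-I\Big\|=O(K/\sqrt n)=O(\varepsilon_n).\tag{7}$$
For fixed $D$ the same holds for each block average. By (II), $\max_i\|Y_i\|=O(n^{1/30})$, so
$$Kn^{-1/2}\max_i\|Y_i\|=O(\varepsilon_n).\tag{8}$$

(a) Write $\Xi=\mathbb E\Xi+N$, where $\mathbb E\Xi=\sqrt n\,\gamma\,(t^\star,1)/\sigma_v$. The entries of $N^\top\mathbb E\Xi$ have mean zero and variance $O(\mu^2)=O(K)$. Also $\mathbb EN^\top N=KI_2+o(1)$.

Each entry of $N^\top N$ is $n^{-1}$ times a double sum, over observations, of inner products of centred vectors. The diagonal terms contribute variance $O(K^2/n)$. The other terms contribute $O(K)$, because the covariance matrices of these vectors have bounded operator norm. Hence
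$$W=KI_2+\mu^2(t^\star,1)^\top(t^\star,1)+O(\sqrt K).$$
The rank-one term has eigenvalue $\nu\gg\sqrt K$ and null vector $e(t^\star)$. This gives the two limits, and shows that the eigenvector for $J$ is $e(\hat t)$ with $\hat t\to t^\star$. Writing $t=\tan\phi$, we have $e=(\cos\phi,-\sin\phi)^\top$ and $\omega=e^{2\mathrm i\phi}$. Then $e^\top We=J+\Delta\sin^2(\phi-\hat\phi)$, which is (5).

(b) Since $\|\Xi\|=O(\sqrt K)$, (8) bounds $\max_ia_i$. By (7), simultaneously for all $2\times2$ matrices $H$,
$$\sum_i\{\operatorname{tr}(HA_i)\}^2=n^{-1}\sum_i(z_i^\top\Xi HY_i)^2=\{1+O(\varepsilon_n)\}\operatorname{tr}(H^\top WH).$$
Summing over the four matrix units bounds $\sum_ia_i^2$. Next,
$$P=\tfrac12I_2+\tfrac12\begin{pmatrix}\operatorname{Re}\omega&-\operatorname{Im}\omega\\-\operatorname{Im}\omega&-\operatorname{Re}\omega\end{pmatrix},$$
so $(LP)^2=\frac14|L\omega|^2I_2$. Taking $H=(LP)(t)$ proves (6).

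(c) The mean of the $h_i$ is $\bar h=\Xi e/\sqrt n$. On the ball $\|\lambda\|\le3\|\Xi\|/\sqrt n$, (8) gives $\lambda^\top h_i=O(\varepsilon_n)$. By (7), on this ball,
$$n^{-1}\sum_i\log(1+\lambda^\top h_i)=\lambda^\top\bar h-\tfrac12\|\lambda\|^2\{1+O(\varepsilon_n)\}.\tag{9}$$
This is zero at the centre and negative on the boundary. There is therefore an interior maximiser, and it solves (1).

Equation (1) can be written as $\bar h=n^{-1}\sum_ih_ih_i^\top\lambda/(1+\lambda^\top h_i)$. With (7), this gives $\|\lambda-\bar h\|=O(\varepsilon_n\|\bar h\|)$. Since $\bar h^\top h_i=-\ell_i$, we obtain $f_i=-\log(1+\lambda^\top h_i)=\ell_i+O(\varepsilon_n^2)$. From (9), $F=F_0+O(K\varepsilon_n)$. Finally,
$$\bar f_b=-\lambda^\top\sum_{I_b}h_i+\tfrac12\{1+O(\varepsilon_n)\}\sum_{I_b}(\lambda^\top h_i)^2.$$
A second-moment bound gives $\|\sum_{I_b}z_iY_i^\top\|=O(\sqrt{nK})$, so the first term is $\sum_{I_b}\ell_i+O(K\varepsilon_n)$. By the block version of (7), the second is $F_0/D+O(K\varepsilon_n)$. Now use (4). ∎

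## D Proofs of the main results

### D.1 Proof of Theorem 1

Boundedness of the $f_i$ follows from Lemma 4.

**Part (a).** Let $\sigma_n=(1+\hat t^2)/\sqrt\Delta$, which has order $1/\mu$, and let $q_n=\mathcal N(\hat t,\sigma_n^2)$. By (3), (5) and Lemma 4(c),
$$F(t)=\tfrac12J+\frac{(t-\hat t)^2}{2\sigma_n^2}+O(\Delta|t-\hat t|^3)+o(1).\tag{10}$$
They also give $F(t)\ge J/2+c\Delta\min\{1,(t-\hat t)^2\}-o(1)$. The region $|t-\hat t|>1$ thus contributes $O(e^{-J/2-c\Delta})$ to $Z$. On the remaining region, rescaling by $\sigma_n$ and dominated convergence give
$$\log Z=-\tfrac12J+\log\{\sqrt{2\pi}\,\sigma_np_0(\hat t)\}+o(1).\tag{11}$$
Since $\Delta\sigma_n^3\to0$, (10) and (11) imply $\mathrm{KL}(q_n\|p_{\rm EL})\to0$.

**Part (b).** We construct an invariant region, following the strategy of Dehaene and Barthelmé (2018). For a quadratic $g$, let $[g]$ be its standard deviation under $q_n$. This is a norm on quadratics modulo constants. Let $\mathcal U$ be the set of Gaussians with $[\log(q/q_n)]\le c_0$. For a small absolute $c_0$, each $q\in\mathcal U$ has $|m-\hat t|\le\sigma_n$ and $\sigma_n/2\le\sigma\le2\sigma_n$. Standard deviations of quadratics under $q$ and $q_n$ are then comparable.

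Put $b_i=a_i\sigma_n+\varepsilon_n^2$. The first and third derivatives of $\ell_i$ are $O(a_i)$. So Lemma 4(c) gives, for $q\in\mathcal U$,
$$\|f_i-\mathbb E_qf_i\|_4\le Cb_i,\qquad\|R_qf_i\|_4\le C(a_i\sigma_n^3+\varepsilon_n^2),\qquad\|f_i\|_\infty\le C(a_i+\varepsilon_n^2).$$
By (4),
$$\sum_i(a_i+\varepsilon_n^2)^3=O\{\varepsilon_n(K+n\varepsilon_n^4)\}=o(1).\tag{12}$$

Let $\mathcal K$ be the compact convex set of states $(g_1,\dots,g_n)$ with $q\in\mathcal U$ and $[g_i]\le C_1b_i$ for all $i$. On $\mathcal K$, Lemma 2(b) gives $[g_i^+]\le Cb_i+o(b_i)$, where $C$ does not depend on $C_1$. We fix $C_1=2C$, so that $[g_i^+]\le C_1b_i$. Summing the bounds of Lemma 2(b), and using Cauchy–Schwarz and (12),
$$\Big[\sum_ig_i^++\Pi_qF\Big]\le C\big(\sqrt K\sigma_n^3+\sqrt n\,\varepsilon_n^2\big)\big(\sqrt K\sigma_n+\sqrt n\,\varepsilon_n^2\big)+o(1).$$
The right side tends to zero by (4) and $K\sigma_n^4\to0$.

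By (10), $[\Pi_qF+\log q_n]=o(1)$. Also $[\log p_0]=O(\sigma_n)$. The undamped update therefore satisfies $[\log(q^+/q_n)]\le\zeta_n$ throughout $\mathcal K$, for some $\zeta_n\to0$. So it maps $\mathcal K$ continuously into itself, and Brouwer's theorem gives a fixed point within $\zeta_n$ of $q_n$.

The initial state has $[\log(q^0/q_n)]\to0$ and $[g_i]=O(1/n)=o(b_i)$, so it lies in $\mathcal K$. By convexity, every damped iterate lies in $\mathcal K$ and satisfies $[\log(q^k/q_n)]\le\max\{[\log(q^0/q_n)],\zeta_n\}$. Part (a) and Pinsker's inequality complete the proof. ∎

We record two bounds for later use. Taking $\tilde q=q$ in (2) gives $\mathcal B_D(q)\ge\log Z-\mathrm{KL}(q\|p_{\rm EL})$. Hence, for any factorisation into bounded log-sites,
$$\mathcal B_D(\hat q_D)\ge\log Z-o(1).\tag{13}$$
The formula for the divergence between two Gaussians gives
$$-\mathrm{KL}(q\|p_0)\le\log\min(\sigma,1)+C.\tag{14}$$

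### D.2 Proof of Theorem 2

By Lemma 2(a) and (12),
$$\sum_iS_q(f_i)=-\mathbb E_qF+\tfrac12\sum_i\|R_qf_i\|_2^2+o(1).$$
Replacing $f_i$ by $\ell_i$ changes the last sum by $O(\sqrt{Kn}\,\varepsilon_n^2+n\varepsilon_n^4)=o(1)$. Using (4), (5) and (6), we obtain, uniformly over all Gaussians,
$$\mathcal B_n(q)=\log Z-\mathrm{KL}(q\|p_{\rm EL})+\tfrac18\operatorname{tr}(W)V(q)+o(1),\tag{15}$$
or equivalently
$$\mathcal B_n(q)=-\mathrm{KL}(q\|p_0)-\tfrac12J+\tfrac18\{\operatorname{tr}(W)V(q)-\Delta\,d(q,\hat t)\}+o(1).\tag{16}$$
By Lemma 4(a), $\Delta/\operatorname{tr}W\to\kappa_r:=r/\{r+2(1-\rho^2)\}$. The sign of $\kappa_r-\kappa(t^\star)$ is that of $r-r_c$.

**Part (a).** By continuity of $\kappa$, the expression in braces in (16) is at most $-c\Delta\,d(q,\hat t)$ for all $q$. Let $\hat\sigma$ be the standard deviation of $\hat q_n$, and put $x=\min(\hat\sigma,1)/\sigma_n$. Combining (11), (13), (14), (16) and Lemma 3(a) gives $cx^2\le\log x+C$. Thus $\hat\sigma=O(\sigma_n)$, and $\operatorname{tr}(W)V(\hat q_n)=O(K\sigma_n^6)=o(1)$. Now (13) and (15) give $\mathrm{KL}(\hat q_n\|p_{\rm EL})\to0$.

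**Part (b).** Let $H(q)=V(q)-\kappa_rd(q,t^\star)$. Its supremum $H_*$ is positive. Since $H\le V$, Lemma 3(a) shows that each set $\{H\ge c\}$ with $c>0$ is compact in the open half-plane $\{\sigma>0\}$. In particular, $H_*$ is attained. By (16), uniformly in $q$,
$$\frac8{\operatorname{tr}W}\big\{\mathcal B_n(q)+\tfrac12J+\mathrm{KL}(q\|p_0)\big\}=H(q)+o(1).\tag{17}$$
The divergence is non-negative, and it is $O(1)$ at a fixed $q^\circ$. Hence
$$\mathcal B_n(q)\ge\mathcal B_n(q^\circ)\quad\Longrightarrow\quad H(q)\ge H(q^\circ)-o(1).\tag{18}$$

Take $q^\circ$ to be a maximiser of $H$. Then $\hat q_n$ approaches the compact set of maximisers of $H$, so its variance is bounded below. Since $p_{\rm EL}$ concentrates at $t^\star$, the total variation distance tends to one. Also $\mathrm{KL}(\hat q_n\|p_0)=O(1)$, and $\log Z=-J/2+O(\log K)$ by (11). So (17) gives
$$\frac{\mathcal B_n(\hat q_n)-\log Z}K\to\frac{H_*}8\Big(2+\frac r{1-\rho^2}\Big).$$

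**Part (c).** Here $H=V$. By Lemma 3(c), its only maximiser is $\mathcal N(0,\sigma_*^2)$, which is $\mathcal N(\theta_{\rm LS},s^2\sigma_*^2)$ in the original coordinate. Every fixed $q^\circ$ has $V(q^\circ)>0$. By (18) and $V\le C\sigma^6$, all $q$ with $\mathcal B_n(q)\ge\mathcal B_n(q^\circ)$ have variance above a common positive constant. This proves the last assertion. ∎

### D.3 Proof of Theorem 3

**Step 1: block fluctuations.** Put $\xi_b=\sum_{I_b}\ell_i-D^{-1}\sum_i\ell_i$. Then $\sum_b\xi_b=0$, and Lemma 4(c) gives
$$\bar f_b=\psi_b+o(1),\qquad\psi_b:=-F_0/D+\xi_b.$$
We have $\xi_b=-\operatorname{tr}(PE_b)$, where $E_b=\sum_{I_b}A_i-D^{-1}\sum_iA_i$.

Condition on the unordered sample, which determines $\Xi$ and $\hat t$. Each block is then a simple random sample, so the conditional mean of $\|E_b\|_F^2$ is at most $\sum_ia_i^2=O(K)$. Hence $\xi_b$ and its first two derivatives are $O(\sqrt K)$, and
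$$|\xi_b(t)-\xi_b(\hat t)|\le C\sqrt K\,|\omega(t)-\omega(\hat t)|.\tag{19}$$

We also use the finite-population central limit theorem (Hájek, 1960). It states that if $\sum_ic_i=0$ and $\max_ic_i^2/\sum_ic_i^2\to0$, then the sum over a simple random sample of size $n/D$, divided by $\{D^{-1}(1-D^{-1})\sum_ic_i^2\}^{1/2}$, is asymptotically standard normal.

Take $c_i=\ell_i'(\hat t)$. These numbers sum to $-2F_0'(\hat t)=0$ and are $O(\varepsilon_n)$. By (6), their sum of squares has exact order $K$. It follows that $\xi_1'(\hat t)^2/K$ is bounded away from zero in probability.

**Step 2: an identity.** Let $\tilde q_b$ attain (2) for $\bar f_b$. It has the first two moments of $q$, and $\log(q/p_0)$ is quadratic. Therefore
$$\mathrm{KL}(\tilde q_b\|p_{\rm EL})=\mathrm{KL}(\tilde q_b\|q)+\mathrm{KL}(q\|p_0)+\mathbb E_{\tilde q_b}F+\log Z.$$
Taylor's theorem at the common mean $m$ gives $\sum_b\mathbb E_{\tilde q_b}\xi_b=\sum_b\xi_b(m)+O(\sqrt K\sigma^2)=O(\sqrt K\sigma^2)$. Substituting both facts into the definition of $\mathcal B_D$,
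$$\mathcal B_D(q)=\log Z-\frac1D\sum_b\big\{\mathrm{KL}(\tilde q_b\|p_{\rm EL})+(D-1)\mathrm{KL}(\tilde q_b\|q)\big\}+O(\sqrt K\sigma^2)+o(1).\tag{20}$$

**Step 3: part (a).** Here $K/\Delta=o(\log K)$ and $\sigma_n=K^{-1/2+o(1)}$. By (5), (19) and the inequality of arithmetic and geometric means,
$$\psi_b(t)\le\psi_b(\hat t)+\frac{CK}\Delta-\frac\Delta{16D}|\omega(t)-\omega(\hat t)|^2.$$
By (3),
$$\mathbb E_q\exp\Big\{-\frac\Delta{16D}|\omega-\omega(\hat t)|^2\Big\}\le\frac{C\sigma_n}\sigma+e^{-c\Delta}\le\frac{C\sigma_n}{\min(\sigma,1)}.$$
Now use $S_q(\bar f_b)\le\log\mathbb E_qe^{\bar f_b}$ and $\sum_b\psi_b(\hat t)=-J/2$, together with (11) and (14). This yields
$$\mathcal B_D(q)\le\log Z-(D-1)\log\frac{\min(\sigma,1)}{\sigma_n}+o(\log K).$$
By (13), $\hat q_D$ has standard deviation at most $K^{-1/3}$, so the remainder in (20) is $o(1)$ at $\hat q_D$. Comparing (20) with (13) shows that $\mathrm{KL}(\tilde q_1\|p_{\rm EL})\to0$ and $\mathrm{KL}(\tilde q_1\|\hat q_D)\to0$. Pinsker's inequality and the triangle inequality prove (a).

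**Step 4: part (b).** Here $K/\Delta\gg\log K$. Since $\sqrt K=o(\Delta)$, there is a constant $C_2$ such that $|\psi_b''|$ and the oscillation of $\psi_b$ are at most $C_2\Delta$. Write $s_b=\psi_b'(\hat t)=\xi_b'(\hat t)$. Choose $\beta_b$ with $\beta_bs_b\ge0$ and
$$|\beta_b|=\max\{\sigma_n,\ |s_b|/(6C_2\Delta)\}=o(1).$$
Let $T_b$ equal $\beta_b$ with probability $1/(1+\beta_b^2)$, and $-1/\beta_b$ otherwise. It has mean zero and variance one. Let $q_b'$ be the law of $\hat t+T_b+\sigma_nG$, with $G$ an independent standard normal variable. Then $q_b'$ has the first two moments of $q=\mathcal N(\hat t,1+\sigma_n^2)$.

Adding $\sigma_nG$ changes the expectation of $\psi_b$ by at most $C_2\Delta\sigma_n^2=O(1)$. We use Taylor's theorem at the atom $\beta_b$ and the oscillation bound at the other atom. This gives
$$\mathbb E_{q_b'}\psi_b-\psi_b(\hat t)\ge\tfrac12s_b\beta_b-\tfrac32C_2\Delta\beta_b^2-C\ge\frac{s_b^2}{24C_2\Delta}-C.$$

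Since the moments match, $\mathrm{KL}(q_b'\|q)$ is the entropy of $q$ minus that of $q_b'$. The latter is at least the entropy of $\sigma_nG$, so the divergence is $O(\log K)$. Also $\mathrm{KL}(q\|p_0)=O(1)$. By (2), (11) and Step 1,
$$\mathcal B_D(\hat q_D)-\log Z\ge\frac{s_1^2}{24C_2\Delta}-O(\log K)\to\infty.$$
By (20), the variance of $\hat q_D$ is then of larger order than $K^{-1/2}$. By (IV), $\sigma_n^2=o(K^{-1/2})$. Hence $d_{\rm TV}(\hat q_D,q_n)\to1$, and Theorem 1(a) proves (b). ∎

### D.4 Proof of Proposition 4

With identical sites, $\xi_b=0$ and all $\tilde q_b$ equal one distribution $\tilde q$. The calculation in Step 2 is then exact:
$$\mathcal B_D(q)=\log Z-\mathrm{KL}(\tilde q\|p_{\rm EL})-(D-1)\,\mathrm{KL}(\tilde q\|q).$$
This is a form of the link between EP and $\alpha$-divergences (Minka, 2005). By (13), both divergences tend to zero at a maximiser. Pinsker's inequality and the triangle inequality give the claim. ∎
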